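\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\title{\LARGE\bf Oracle complexity of affinely coupled multi-agent convex optimization under heavy-tailed noise}
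\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that minimize a sum of private convex costs, subject to affine constraints between neighbors and a known Euclidean bound on the joint decision. Each agent observes the smooth part of its cost through an independent stochastic oracle, whose tails lie below a known envelope with finite mean. For every constraint system, all envelopes and all sample budgets, we determine the minimax expected error up to absolute constants and an additive smoothness term, which is of lower order when the budgets grow proportionally. Only samples are counted, not communication or deterministic computation. The optimal method clips gradients with a matrix-valued threshold. Scalar thresholds do not suffice. With $m$ noisy agents and Pareto tails of index $p\in(1,2)$, methods that stay in the span of the projected stochastic gradients need order $m^{(2-p)/p}$ times more samples on some networks. This factor is the worst possible.
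\end{abstract}

\section{Introduction}

This paper concerns multi-agent convex programs of the form
\begin{equation}\label{eq:problem}
\begin{split}
\min_{\norm{x}\leq R}\ &J(x)\eqdef\sum_{i}f_i(x_i)+g_i(x_i)+h_i(L_ix_i),\\
\text{s.t. }\ &A_{ij}x_i+A_{ji}x_j=0\quad\forall (i,j)\in E.
\end{split}
\end{equation}
Agent $i$ chooses $x_i$ in a Euclidean space $\cH_i$, and $E$ is the edge set of a network. Nonzero right-hand sides are removed by a translation, and the bound $\norm{x}\le R$ is harmless if some solution satisfies it. The functions $g_i,h_i$ may be nonsmooth. The smooth function $f_i$ is an expectation, accessible only through a \emph{stochastic oracle} (SO) that returns noisy gradients.

Latafat, Freris and Patrinos \cite{TriPD} designed a primal-dual splitting for such problems with exact gradients. Franci and Staudigl \cite{FS} supplied it with mini-batches, with heavy-tailed noise in view. They studied almost sure convergence and left oracle complexity to future work. We ask how many samples \emph{any} method needs.

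The answer must depend on the constraints. Agents forced into consensus can pool their samples, while uncoupled agents cannot. We find the answer for every coupling. For light tails it depends on one leverage score per agent. For heavy tails it depends on more, because the same outlier should be kept when estimating a direction shared by many agents, and discarded when estimating a direction shared by few.

\subsection{Main contributions and relation to the literature}

We assume independent oracles with known tail envelopes, and we count only oracle calls.
\begin{enumerate}
\item[(i)] We define a number $\Lambda$, given by a convex program in the constraints, envelopes and budgets. The minimax expected error is of order $R\Lambda$, or $\min\{R\Lambda,\Lambda^2/\alpha\}$ if the $g_i$ are $\alpha$-strongly convex (Theorem~\ref{thm:main}). The constants are absolute and there are no logarithms. The upper bound has the additional term $2\beta R^2/K^2$ for $\beta$-smooth $f_i$ and $K$ mini-batches.
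\item[(ii)] For symmetric networks of identical scalar agents with Pareto tails, we compute $\Lambda$ up to constants from the spectrum of the coupling (Theorem~\ref{thm:spectral}).
\item[(iii)] For Pareto tails of index $p\in(1,2)$ and $m$ noisy agents, restricting a method to the span of its projected gradients costs, on the worst network, a factor of order $m^{(2-p)/p}$ in samples (Theorem~\ref{thm:span} and Section~\ref{sec:examples}).
\end{enumerate}

For a single oracle, the rate $n^{-(1-1/p)}$ under a $p$-th moment bound is classical \cite{NY,Vural}. Optimal methods for the centralized three-term problem with bounded variance are given in \cite{ZHT}. The heavy-tailed distributed methods of \cite{Gorbunov,WLL,ACS} treat agents with one common decision variable. The complexity results for affine coupling in \cite{YNRG,Obzherin} concern deterministic first-order and communication costs. We know of no earlier matching sample bounds for a general fixed coupling under heavy tails.

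The closest techniques come from statistics. Linear estimators are nearly minimax for many Gaussian models \cite{DLM,JN}. From Juditsky and Nemirovski \cite{JN} we take the idea of optimizing a semidefinite bias--variance bound and reading a Gaussian prior off its dual. Forcing that prior into the parameter set costs them a logarithm. We let the prior act through rare, bounded samples, and control the distortion by the same semidefinite program (Lemma~\ref{lem:prior}). Robust estimation tuned separately to each scale appears in \cite{DJ,BM}, and mean estimation in general norms under finite variance in \cite{LM}. Our outer iteration is the accelerated scheme of \cite{Lan,GL}, and our centering step is a metric median \cite{NY,HS}.

\subsection{Notation and preliminary results}

All spaces are finite dimensional. For linear maps, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ the Frobenius norm and $\preceq$ the semidefinite order. The variance of a random vector $W$ is $\Ex\norm{W-\Ex W}^2$. We use the minimax theorem \cite{Sion}: infimum and supremum commute for a continuous convex--concave function on a product of two convex sets, one of which is compact. We also use two Gaussian inequalities.

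\begin{lemma}\label{lem:gauss}
Let $u\sim N(0,C)$. Then $\Ex\norm{u}\geq0.79\sqrt{\tr C}$. If $r$ is a Lipschitz $C^1$ map with Jacobian $D$ and $\Ex r(u)=0$, then
\[
\Ex\norm{r(u)}^2\leq\Ex\tr\big(D(u)CD(u)^*\big).
\]
\end{lemma}
\begin{proof}
Normalize $\tr C=1$, and let $c_k$ be the eigenvalues of $C$. For standard normal variables $\omega_k$, concavity gives $\Ex(\sum c_k\omega_k^2)^{1/2}\geq\sum c_k\Ex|\omega_k|>0.79$. The second claim is the Gaussian Poincar\'e inequality \cite[Ch.~3]{BLM}, applied to each coordinate of $r$.
\end{proof}

\section{Stochastic Algorithm with Matrix Clipping}

Let $\cV$ be the subspace defined by the edge constraints. Nothing below uses the graph, so any subspace is allowed. Set $\cX\eqdef\{x\in\cV:\norm{x}\leq R\}$, $f\eqdef\sum_if_i$ and $\varphi\eqdef J-f$. Let $x^*$ solve \eqref{eq:problem}, with value $J^*$.

\begin{assumption}\label{ass:cost}
There are $\beta>0$ and $\alpha\geq0$ such that:
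\begin{itemize}
\item[(i)] each $f_i$ is convex, with a $\beta$-Lipschitz gradient;
\item[(ii)] $g_i$ and $h_i$ are proper, closed and convex, $g_i$ is $\alpha$-strongly convex, and $L_i$ is linear;
\item[(iii)] $\varphi$ is finite at some point of $\cX$.
\end{itemize}
\end{assumption}

Each agent has an \emph{envelope}, a random variable $Y_i\geq0$ with $\bar y_i\eqdef\Ex Y_i<\infty$, and an integer \emph{budget} $n_i\geq4$.

\begin{assumption}\label{ass:noise}
Queried at $x_i$ with $\norm{x_i}\leq R$, the SO of agent $i$ uses fresh independent randomness and returns a vector $G$ with $\Ex G=\nabla f_i(x_i)$. For some point $o=o_i(x_i)$,
\[
\Pr(\norm{G-o}>t)\leq\Pr(Y_i>t)\qquad\forall t\geq0.
\]
\end{assumption}

The point $o$ is unknown; it may be $\nabla f_i(x_i)$. No second moment is required, and nothing is assumed outside the ball.

A \emph{method} knows everything except the $f_i$ and the laws of the oracles. It calls oracle $i$ at most $n_i$ times and returns $\hat x\in\cX$. It may be randomized, adaptive and centralized. For fixed $\cV,R,\alpha,\beta$, envelopes and budgets, let
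\[
\cE\eqdef\inf_{\text{methods}}\ \sup\ \Ex[J(\hat x)-J^*].
\]
The supremum runs over all costs and oracles that satisfy Assumptions~\ref{ass:cost} and~\ref{ass:noise}.

\subsection{Matrix clipping}

Let $P$ be the orthogonal projector onto $\cV$, and let $B_i:\cH_i\to\cV$ be its restriction to $\cH_i$. Thus $P\nabla f=\sum_iB_i\nabla f_i$. The \emph{leverage} of agent $i$ is $\ell_i\eqdef\norm{B_i}^2$. For $T\succeq0$ on $\cV$ and a linear map $N:\cH_i\to\cV$, define
\begin{equation}\label{eq:huber}
\psi_T(N)\eqdef\min_{H:\cH_i\to\cV}\big\{\norm{H}^2+2\norm{T(N-H)}_F\big\}.
\end{equation}
If $\cH_i=\R$, then $N$ is a vector. By Moreau's decomposition, the minimizer is then the projection of $N$ onto the ellipsoid $\{Tw:\norm{w}\leq1\}$. For $T=t\Id$ this is ordinary clipping, and $\psi_T$ is Huber's function \cite{Huber}. Our measure of complexity is
\begin{equation}\label{eq:Lambda}
\Lambda^2\eqdef\sup_{T\succeq0}\Big\{\sum_in_i\,\Ex\,\psi_T\Big(\frac{Y_i}{n_i}B_i\Big)-\norm{T}_F^2\Big\}.
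\end{equation}
The objective is concave in $T^2$. Choosing $H=0$ shows that $\Lambda\leq\sum_i\bar y_i$.

The function $t\mapsto\psi_T(tN)$ is convex, nonnegative and zero at $0$. Hence it is nondecreasing on $[0,\infty)$, and
\begin{equation}\label{eq:convex}
c\,\psi_T(N)\leq\psi_T(cN)\qquad\forall c\geq1.
\end{equation}
Also $\psi_{cT}(cN)=c^2\psi_T(N)$ for $c>0$. Multiplying all envelopes by $c$ therefore multiplies $\Lambda$ by $c$.

We work with discrete versions of \eqref{eq:Lambda}. A \emph{level} $a$ consists of an agent $i_a$, a size $\tau_a>0$ and a frequency $\pi_a>0$. We write $B_a,n_a,\cH_a$ for the data of agent $i_a$, and put
\[
\delta_a\eqdef\pi_a\tau_a,\qquad v_a\eqdef\pi_a\tau_a^2/n_a.
\]
For a finite family $\cA$ of levels, let
\begin{equation}\label{eq:LambdaA}
\Lambda_\cA^2\eqdef\sup_{T\succeq0}\Big\{\sum_{a\in\cA}n_a\pi_a\psi_T\Big(\frac{\tau_a}{n_a}B_a\Big)-\norm{T}_F^2\Big\}.
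\end{equation}
Call $\cA$ \emph{dominated} if two conditions hold for each agent $i$. Its frequencies sum to at most one. The variable that equals $\tau_a$ with probability $\pi_a$ for $i_a=i$, and $0$ otherwise, is stochastically smaller than $Y_i$. Approximating each $Y_i$ from below by simple variables, monotone convergence gives
\begin{equation}\label{eq:approx}
\Lambda=\sup\{\Lambda_\cA:\cA\text{ dominated}\}.
\end{equation}

On $\bigoplus_{a\in\cA}\cH_a$, consider the compact convex sets
\begin{align*}
\cK&\eqdef\{\Sigma\succeq0:\tr\Sigma_{aa}\leq\delta_a^2\ \ \forall a\},\\
\cD&\eqdef\{S=\diag(S_a)\succeq0:\tr S_a\leq v_a\ \ \forall a\}.
\end{align*}
A matrix $C$ is \emph{admissible} if $C\in\cK$ and $C\preceq S$ for some $S\in\cD$. Let $B$ be the block row $[B_a]_{a\in\cA}$. A \emph{filter} is a block row $H=[H_a]$ of the same shape. We measure its bias and variance by
\begin{align*}
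\mathsf b(H)^2&\eqdef\max_{\Sigma\in\cK}\tr\big((B-H)\Sigma(B-H)^*\big),\\
\mathsf v(H)^2&\eqdef\max_{S\in\cD}\tr(HSH^*)=\textstyle\sum_av_a\norm{H_a}^2.
\end{align*}

\begin{lemma}\label{lem:dual}
For every finite family $\cA$:
\begin{itemize}
\item[(a)] $\min_H\{\mathsf b(H)^2+\mathsf v(H)^2\}=\Lambda_\cA^2$;
\item[(b)] every admissible $C$ has $\tr(BCB^*)\leq2\Lambda_\cA^2$;
\item[(c)] some admissible $C$ has $\tr(BCB^*)=\Lambda_\cA^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $N=B-H$. The elements of $\cK$ are the matrices $ZZ^*$ whose block rows satisfy $\norm{Z_a}_F\leq\delta_a$, where $Z$ has a fixed, sufficiently large number of columns. Therefore
\begin{align*}
\mathsf b(H)^2&=\max_Z\max_W\{2\tr(W^*NZ)-\norm{W}_F^2\}\\
&=\max_W\big\{2\textstyle\sum_a\delta_a\norm{N_a^*W}_F-\norm{W}_F^2\big\}.
\end{align*}
With $\rho=WW^*$, it follows that $\mathsf b(H)^2+\mathsf v(H)^2$ is the supremum over $\rho\succeq0$ of
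\begin{equation}\label{eq:saddle}
\sum_a\Big(v_a\norm{H_a}^2+2\delta_a\sqrt{\tr(N_a^*\rho N_a)}\Big)-\tr\rho.
\end{equation}
This expression is convex in $H$ and concave in $\rho$. For $\rho=T^2$, its minimum over $H$ is the objective in \eqref{eq:LambdaA}. Comparison with $H=B$ shows that the minimum is attained in the compact set $\{H:\norm{H_a}\leq\norm{B_a}\ \forall a\}$. The minimax theorem gives a filter in this set with value $\Lambda_\cA^2$. By weak duality no filter has a smaller value.

(b) For an optimal $H$, the triangle inequality gives
\[
\norm{BC^{1/2}}_F\leq\mathsf b(H)+\mathsf v(H)\leq\sqrt2\Lambda_\cA.
\]

(c) By (a) and the minimax theorem, there are $\Sigma\in\cK$ and $S\in\cD$ with
\[
\Lambda_\cA^2=\inf_H\tr\big((B-H)\Sigma(B-H)^*+HSH^*\big).
\]
Let $C$ be their parallel sum \cite{AD}, defined by the quadratic form
\[
\inner{w,Cw}=\min_h\{\inner{w-h,\Sigma(w-h)}+\inner{h,Sh}\}.
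\]
Then $0\preceq C\preceq\Sigma$ and $C\preceq S$, so $C$ is admissible. Minimizing over $H$ row by row gives $\Lambda_\cA^2=\tr(BCB^*)$.
\end{proof}

The supremum in \eqref{eq:LambdaA} is attained, and an optimal filter minimizes \eqref{eq:saddle} at an optimal $\rho=T^2$. All its blocks thus come from \eqref{eq:huber} with one common matrix threshold $T$.

\subsection{Mini-batch scheme}

The algorithm uses the levels $a=(i,j)$, $j\in\mathbb Z$, with
\begin{equation}\label{eq:levels}
\tau_a=2^{j+3},\qquad\pi_a=\tfrac52\Pr(Y_i>2^j),
\end{equation}
leaving out those with $\pi_a=0$. Since $\sum_j\delta_{(i,j)}\leq40\bar y_i$, we can choose a finite subfamily $\cA$ such that
\begin{equation}\label{eq:omit}
\textstyle\sum_{a\notin\cA}\delta_a\norm{B_a}\leq\Lambda.
\end{equation}
(If $\Lambda=0$, every summand vanishes by Lemma~\ref{lem:leverage} below.) Let $H$ be an optimal filter for $\cA$, and set $H_a=0$ for $a\notin\cA$. The filter does not depend on the costs and is computed once.

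Agent $i$ processes its samples at a given point in groups of four. Among the first three it finds a closest pair, and calls one member of that pair $c$. With the fourth sample $G$ it forms $\zeta=G-c$ and
\begin{equation}\label{eq:W}
W_i\eqdef B_ic+H_{(i,j)}\zeta\quad\text{if }2^{j+2}<\norm{\zeta}\leq2^{j+3}.
\end{equation}
If $\zeta=0$, then $W_i\eqdef B_ic$.

Algorithm~\ref{alg} feeds these vectors to an accelerated iteration. Here $1\leq K\leq\min_in_i/4$ and $\Theta_k\eqdef k(k+1)/2$. The parameters $\gamma_k$ are specified in Lemma~\ref{lem:acc}. The minimization step is an instance of \eqref{eq:problem} with known quadratic smooth terms. It uses no samples, and we assume that it is solved exactly.

\begin{algorithm}[t]
\caption{Mini-batch method with matrix clipping}\label{alg}
Initialize: $x_0=\bar x_0=0$.\\
Iteration $k=1,\dots,K$: set $z_k=(\Theta_{k-1}\bar x_{k-1}+kx_{k-1})/\Theta_k$.\\
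Each agent $i$ averages $\lfloor n_i/(4K)\rfloor$ independent copies of \eqref{eq:W}, sampled at its block of $z_k$. Let $\hat g_k$ be the sum of these averages, and set
\begin{align*}
x_k&=\argmin_{x\in\cX}\big\{k\inner{\hat g_k,x}+k\varphi(x)\\
&\hspace{20mm}+(\beta+\tfrac{\gamma_k}2)\norm{x-x_{k-1}}^2\big\},\\
\bar x_k&=(\Theta_{k-1}\bar x_{k-1}+kx_k)/\Theta_k.
\end{align*}
Output: $\bar x_K$.
\end{algorithm}

\section{Complexity analysis}

We first compare $\Lambda$ with the leverages. We then bound the error of Algorithm~\ref{alg} and construct hard instances. These steps combine into Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:leverage}
We have
\[
\frac12\sum_i\frac{\ell_i\bar y_i^2}{n_i}\leq\Lambda^2\leq\sum_i\frac{\ell_i\Ex Y_i^2}{n_i}.
\]
\end{lemma}
\begin{proof}
For the upper bound take $H=N$ in \eqref{eq:huber}. For the lower bound, fix a dominated family and unit vectors $e_i\in\cH_i$ with $\norm{B_ie_i}^2=\ell_i$. Let $w_i$ have blocks $\delta_ae_i$ at the levels of agent $i$, and zero elsewhere. Put $C=\sum_iw_iw_i^*/n_i\in\cK$.

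The frequencies of each agent sum to at most one, so the Cauchy--Schwarz inequality gives $C\preceq\diag(v_ae_{i_a}e_{i_a}^*)$. Thus $C$ is admissible, and Lemma~\ref{lem:dual}(b) yields
\[
\sum_i\frac{\ell_i}{n_i}\Big(\sum_{a:\,i_a=i}\delta_a\Big)^2\leq2\Lambda^2.
\]
The inner sums can be made to approach $\bar y_i$.
\end{proof}

\begin{lemma}\label{lem:estimator}
Let Assumption~\ref{ass:noise} hold. Conditionally on the earlier iterations, $\hat g_k$ estimates $P\nabla f(z_k)$ with bias of norm at most $41\Lambda$ and variance at most $K(163\Lambda)^2$.
\end{lemma}
\begin{proof}
Consider one group of agent $i$. Let $d_1,d_2,d_3$ be the distances of its first three samples from $o$, and let $d$ be their median. Two of these samples lie within $d$ of $o$. A closest pair contains one of the two and has length at most $2d$. Hence $\norm{c-o}\leq3d$. Moreover, $d^2\leq d_1d_2+d_1d_3+d_2d_3$. Markov's inequality for the number of $d_l$ above $t$ gives $\Pr(d>t)\leq\frac32\Pr(Y_i>t)$. Consequently
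\begin{equation}\label{eq:center}
\begin{split}
\Ex\norm{c-o}^2&\leq27\bar y_i^2,\\
\Pr(\norm{\zeta}>4t)&\leq\tfrac52\Pr(Y_i>t).
\end{split}
\end{equation}
In particular, the event $\Omega_a$ that \eqref{eq:W} selects level $a$ has probability at most $\pi_a$. On this event $\norm{\zeta}\leq\tau_a$.

Next, \eqref{eq:convex} shows that for any $N$ and $T$,
\begin{align*}
\sum_j\pi_{(i,j)}\psi_T(2^{j+3}N)&=\tfrac52\Ex\sum_{j:\,2^j<Y_i}\psi_T(2^{j+3}N)\\
&\leq5\Ex\psi_T(8Y_iN)\leq\Ex\psi_T(40Y_iN).
\end{align*}
By homogeneity, $\Lambda_\cA\leq40\Lambda$. Lemma~\ref{lem:dual}(a) gives $\mathsf b(H)\leq40\Lambda$ and $\mathsf v(H)\leq40\Lambda$.

Since $\Ex(c+\zeta)=\nabla f_i$, the bias of $\hat g_k$ is $-\sum_a(B_a-H_a)b_a$, where $b_a=\Ex[\zeta1_{\Omega_a}]$ has norm at most $\delta_a$. The vector $b=(b_a)_{a\in\cA}$ satisfies $bb^*\in\cK$. By \eqref{eq:omit}, the bias has norm at most $\mathsf b(H)+\Lambda\leq41\Lambda$.

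The variance of $W_i$ is at most
\begin{equation}\label{eq:varW}
\Ex\norm{W_i-B_io}^2\leq54\ell_i\bar y_i^2+2\sum_{a:\,i_a=i}\pi_a\tau_a^2\norm{H_a}^2.
\end{equation}
Agent $i$ averages at least $n_i/(8K)$ copies. By independence and Lemma~\ref{lem:leverage}, the variance of $\hat g_k$ is at most $8K(108+3200)\Lambda^2\leq K(163\Lambda)^2$.
\end{proof}

Define $\Phi(t)\eqdef\min\{Rt,t^2/\alpha\}$, with $\Phi(t)\eqdef Rt$ if $\alpha=0$.

\begin{lemma}\label{lem:acc}
Let Assumption~\ref{ass:cost} hold. Run Algorithm~\ref{alg} with any estimators $\hat g_k\in\cV$ of $P\nabla f(z_k)$ whose conditional bias has norm at most $b$ and whose conditional variance is at most $Ks^2$. If $\alpha R\leq2b+4s$, take $\gamma_k=s\Theta_K/R$. Otherwise take $\gamma_k=\alpha\Theta_{k-1}/4$. Then
\[
\Ex[J(\bar x_K)-J^*]\leq\Phi(2b+4s)+2\beta R^2/K^2.
\]
\end{lemma}
\begin{proof}
We have $\bar x_k-z_k=k(x_k-x_{k-1})/\Theta_k$ and $k^2\leq2\Theta_k$. Smoothness and convexity of $f$ give
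\begin{align*}
\Theta_kf(\bar x_k)\leq{}&\Theta_{k-1}f(\bar x_{k-1})+kf(x^*)\\
&+k\inner{P\nabla f(z_k),x_k-x^*}+\beta\norm{x_k-x_{k-1}}^2.
\end{align*}
Put $\epsilon_0=0$, $\epsilon_k=\Theta_k(J(\bar x_k)-J^*)$ and $d_k=\norm{x_k-x^*}$. Let $e_k$ be $\hat g_k$ minus its conditional mean. The function minimized by $x_k$ is $(k\alpha+2\beta+\gamma_k)$-strongly convex. Comparing its values at $x_k$ and $x^*$, and using convexity of $\varphi$, we obtain
\begin{equation}\label{eq:step}
\begin{split}
\epsilon_k-\epsilon_{k-1}\leq{}&(\beta+\tfrac{\gamma_k}2)(d_{k-1}^2-d_k^2)-\tfrac{\alpha k}2d_k^2+kbd_k\\
&-\tfrac{\gamma_k}2\norm{x_k-x_{k-1}}^2-k\inner{e_k,x_k-x^*}.
\end{split}
\end{equation}
Note that $\Ex\inner{e_k,x_{k-1}-x^*}=0$. If $\gamma_k>0$, Young's inequality therefore bounds the expectation of the second line by $k^2Ks^2/(2\gamma_k)$. If $s=0$, that line is nonpositive.

For the first choice of $\gamma_k$, sum \eqref{eq:step} and use $d_0\leq R$, $d_k\leq2R$ and $K\sum_kk^2\leq2\Theta_K^2$. This gives
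\[
\Ex\epsilon_K\leq\beta R^2+\Theta_KR(2b+\tfrac32s).
\]

For the second choice, the first terms on the right of \eqref{eq:step} sum to at most $\beta R^2+\sum_k\frac{\alpha k}8d_k^2$. Also $kbd_k\leq\frac{\alpha k}4d_k^2+kb^2/\alpha$. At $k=1$, the remaining term $-\frac\alpha8d_1^2$ and the second line add up to at most $2\norm{e_1}^2/\alpha$. For $k\geq2$ we have $k^2/(2\gamma_k)\leq8/\alpha$. Hence
\[
\Ex\epsilon_K\leq\beta R^2+\Theta_K(b^2+16s^2)/\alpha.
\]
In both cases, division by $\Theta_K$ proves the claim.
\end{proof}

The lower bound needs a projected gradient that is large but poorly predicted by the samples.

\begin{lemma}\label{lem:prior}
Let $\cA$ be dominated. There are random linear costs $f_i(x_i)=\inner{\mu_i,x_i}$, with oracles that ignore the query point and always satisfy Assumption~\ref{ass:noise}, such that $\theta\eqdef P\mu$ obeys
\[
\Ex\norm{\theta}\geq0.0069\Lambda_\cA,\quad\Ex\norm{\Ex[\theta|\cO]}^2\leq(0.0035\Lambda_\cA)^2.
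\]
Here $\cO$ is a $\sigma$-field that contains the first $n_i$ answers of each oracle $i$.
\end{lemma}
\begin{proof}
Take $C$ from Lemma~\ref{lem:dual}(c), and $S\in\cD$ with $C\preceq S$. Let $\tilde S_a=S_a+v_a\Id/\dim\cH_a\succ0$, and let $\chi(w)=w/\sqrt{1+\norm{w}^2}$.

Draw $u=(u_a)\sim N(0,C)$ once. This draw fixes the instance. On each call, oracle $i$ selects one of its levels $a$ with probability $\pi_a$. If it selects none, it returns $0$. Otherwise it draws $\xi\sim N(0,16n_a\pi_a\tilde S_a)$ and returns
\[
G=\tau_a\,\chi\Big(\frac{u_a+\xi}{100\,\delta_a}\Big).
\]
Since $\norm{G}\leq\tau_a$, Assumption~\ref{ass:noise} holds for every $u$, with $o=0$ and $\mu_i\eqdef\Ex[G|u]$. We can write
\begin{equation}\label{eq:theta}
100\,\theta=Bu-Br(u),
\end{equation}
where $r$ has the blocks
\[
r_a(u_a)=u_a-100\,\delta_a\,\Ex_\xi\,\chi\Big(\frac{u_a+\xi}{100\,\delta_a}\Big).
\]

\emph{The nonlinear term is small.} The eigenvalues of the symmetric matrix $\chi'(w)$ lie between $(1+\norm{w}^2)^{-3/2}$ and $1$. Hence $\norm{\Id-\chi'(w)}^2\leq\frac32\norm{w}^2$. Since $n_a\pi_av_a=\delta_a^2$, we have $\Ex\norm{u_a+\xi}^2\leq33\delta_a^2$. The Jacobian $D=\diag(D_a)$ of $r$ at $u$ therefore satisfies
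\[
\Ex\norm{D_a}^2\leq\tfrac32\cdot33\cdot10^{-4}\leq\tfrac1{200}.
\]
Put $C'=200\,\Ex[DCD^*]$. Then $\tr C'_{aa}\leq\delta_a^2$ and
\[
C'\preceq200\,\Ex[DSD^*]\in\cD.
\]
So $C'$ is again admissible. The map $r$ is odd, hence $\Ex r(u)=0$. Lemmas~\ref{lem:gauss} and~\ref{lem:dual}(b) give
\begin{equation}\label{eq:rem}
\Ex\norm{Br(u)}^2\leq\tfrac1{200}\tr(BC'B^*)\leq(0.1\Lambda_\cA)^2.
\end{equation}

\emph{The linear term is hard to predict.} Let $\cO$ record, for the first $n_i$ calls to each oracle, the selected level and the vector $u_a+\xi$. The selections are independent of $u$. Level $a$ is selected $N_a$ times, with $\Ex N_a=n_a\pi_a$.

Write $u=C^{1/2}\omega$ with $\omega$ standard normal. Given the selections, we have a linear Gaussian model. The posterior covariance of $\omega$ is $(\Id+F)^{-1}$, where
\[
F=C^{1/2}\diag\Big(\frac{N_a}{16n_a\pi_a}\tilde S_a^{-1}\Big)C^{1/2}.
\]
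The posterior mean is centered, with covariance $\Id-(\Id+F)^{-1}\preceq F$. Since $C\preceq\diag(\tilde S_a)$, we have $\Ex F\preceq\Id/16$. Averaging over the selections gives
\begin{equation}\label{eq:post}
\Ex\norm{\Ex[Bu|\cO]}^2\leq\tfrac1{16}\tr(BCB^*)=(0.25\Lambda_\cA)^2.
\end{equation}

Finally, $\Ex\norm{Bu}\geq0.79\Lambda_\cA$ by Lemma~\ref{lem:gauss}. Both claims follow from \eqref{eq:theta}--\eqref{eq:post} and the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:main}
Fix any subspace $\cV$, envelopes with finite means and budgets $n_i\geq4$. Under Assumptions~\ref{ass:cost} and~\ref{ass:noise}, for every integer $1\leq K\leq\min_in_i/4$,
\[
\Phi\Big(\frac{\Lambda}{300}\Big)\leq\cE\leq\Phi(750\Lambda)+\frac{2\beta R^2}{K^2}.
\]
Algorithm~\ref{alg} attains the upper bound. The lower bound already holds for linear $f_i$, $g_i=\frac\alpha2\norm{\cdot}^2$ and $h_i=0$.
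\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:acc} with $b=41\Lambda$ and $s=163\Lambda$, as provided by Lemma~\ref{lem:estimator}.

For the lower bound, take the random instance of Lemma~\ref{lem:prior} with the stated $g_i,h_i$. On $\cX$ we have $J(x)=\inner{\theta,x}+\frac\alpha2\norm{x}^2$. Put $t_1=0.0069\Lambda_\cA$, $t_2=0.0035\Lambda_\cA$ and
\[
\phi(t)=\max_{0\leq y\leq R}\{ty-\alpha y^2/2\}.
\]
This function is convex and nondecreasing, so $\Ex J^*=-\Ex\phi(\norm{\theta})\leq-\phi(t_1)$.

The output $\hat x$ of a method is determined by $\cO$ and independent randomness. With $y=(\Ex\norm{\hat x}^2)^{1/2}\leq R$, the Cauchy--Schwarz inequality gives
\[
\Ex J(\hat x)\geq-t_2y+\alpha y^2/2\geq-\phi(t_2).
\]
The maximizer in $\phi(t_2)$ is $\min\{R,t_2/\alpha\}$, read as $R$ if $\alpha=0$. The average error is therefore at least
\[
\phi(t_1)-\phi(t_2)\geq(t_1-t_2)\min\{R,t_2/\alpha\}\geq\Phi(\Lambda_\cA/300).
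\]
The worst-case error is at least this average. Conclude by \eqref{eq:approx}.
\end{proof}

Suppose $\Lambda>0$, multiply all budgets by $t\to\infty$, and take the largest $K$. By Lemma~\ref{lem:leverage}, $\Phi(\Lambda)$ decays no faster than $1/t$, while the smoothness term is $O(t^{-2})$. The two bounds then agree up to an absolute constant.

The finite-variance setting of \cite{FS} is simpler. Suppose only that oracle $i$ has variance at most $\varsigma_i^2$ on the ball, and put $\Lambda_2^2=\sum_i\ell_i\varsigma_i^2/n_i$. Plain mini-batch averages satisfy Lemma~\ref{lem:acc} with $b=0$ and $s^2=2\Lambda_2^2$. The envelopes $Y_i\equiv\varsigma_i$ give a matching lower bound by Lemma~\ref{lem:leverage}. So $\Lambda_2$ takes the role of $\Lambda$. For a given total budget, it is minimized, up to rounding, by $n_i\propto\varsigma_i\sqrt{\ell_i}$.

\section{Distributed Optimization with Pareto Tails}

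From now on, $m$ agents are noisy, with
\begin{equation}\label{eq:pareto}
\Pr(Y_i>t)=\min\{1,(\sigma_i/t)^p\},\qquad1<p<2.
\end{equation}
Any further agents have $Y_i=0$. Let $q=p/(p-1)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$.

By Markov's inequality, these envelopes cover all oracles with $\Ex\norm{G-\nabla f_i}^p\leq\sigma_i^p$. Also $\norm{o-\nabla f_i}\leq\bar y_i=q\sigma_i\leq qY_i$. Insisting on $o=\nabla f_i$ in Assumption~\ref{ass:noise} would thus only change constants.

\begin{assumption}\label{ass:identical}
The noisy agents $1,\dots,m$ have $\cH_i=\R$ and $\sigma_i=\sigma$. All budgets equal $n$.
\end{assumption}

Under this assumption let $U=[B_1,\dots,B_m]$ and $M=U^*U$. The matrix $M$ is the block of $P$ that belongs to the noisy agents. Its eigenvalues are $\lambda_1\geq\dots\geq\lambda_m\geq0$.

\begin{theorem}\label{thm:spectral}
Let \eqref{eq:pareto} and Assumption~\ref{ass:identical} hold. If $M$ is invariant under a transitive group of permutations of the noisy agents, then
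\[
\Lambda^2\asymp\frac{\sigma^2m}{(mn)^{2/q}}\sum_{r=0}^{\lfloor\log_2m\rfloor}2^{2r/q}\lambda_{2^r}.
\]
The upper estimate does not require the invariance.
\end{theorem}
\begin{proof}
Let $Y$ have the common law of the $Y_i$. Put $\omega_r=2^r/(mn)$ and $\tau_r=\sigma\omega_r^{-1/p}$. Let $\Pi_r$ project onto the eigenvectors of $M$ with indices in $[2^r,2^{r+1})$.

\emph{Upper estimate.} The ranges of the maps $U\Pi_r$ are mutually orthogonal. Let $Q_r$ project onto them. Given $T$, put $t_r=\norm{TQ_r}_F$, so that $\sum_rt_r^2\leq\norm{T}_F^2$. With $e_i$ the coordinate vectors of $\R^m$,
\[
\sum_i\norm{U\Pi_re_i}^2\leq2^r\lambda_{2^r},\quad\sum_i\norm{TU\Pi_re_i}\leq t_r\sqrt{m\lambda_{2^r}}.
\]
In $\psi_T(YB_i/n)$, choose $H=\frac Yn\sum_{r:\,Y\leq\tau_r}U\Pi_re_i$. Taking expectations and maximizing over the $t_r$ gives
\[
\Lambda^2\leq\sum_r\lambda_{2^r}\Big(\frac{2^r}n\Ex[Y^21_{Y\leq\tau_r}]+m\big(\Ex[Y1_{Y>\tau_r}]\big)^2\Big).
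\]
The first expectation is at most $\frac p{2-p}\sigma^p\tau_r^{2-p}$. The second equals $q\sigma^p\tau_r^{1-p}$. Both terms in parentheses are thus $\lesssim\sigma^2m\omega_r^{2/q}$.

\emph{Lower estimate.} Give each noisy agent the levels with sizes $\tau_r$ and frequencies $\omega_r/2$. This family is dominated, since $\sum_{r'\leq r}\omega_{r'}/2\leq\omega_r=\Pr(Y\geq\tau_r)$. Its parameters are $\delta_r=\sigma\omega_r^{1/q}/2$ and $v_r=2m2^{-r}\delta_r^2$.

Average the projector onto the first $2^r$ eigenvectors over the group, and call the result $\bar\Pi_r$. Then $0\preceq\bar\Pi_r\preceq\Id$, its diagonal entries equal $2^r/m$, and $\tr(M\bar\Pi_r)\geq2^r\lambda_{2^r}$. Hence $C=\bigoplus_rm2^{-r}\delta_r^2\bar\Pi_r$ is admissible. Lemma~\ref{lem:dual}(b) and \eqref{eq:approx} give $2\Lambda^2\geq m\sum_r\delta_r^2\lambda_{2^r}$.
\end{proof}

This proof uses a different truncation threshold in each spectral band. The next result shows what is lost if samples are only reweighted.

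Call a method a \emph{span method} if, whenever $\varphi=0$, its output lies in the span of the vectors $B_iG$, where $G$ ranges over the answers of oracle $i$ and $i$ over the agents. This includes stochastic gradient descent started at $0$ with Euclidean projections, combined with any momentum, averaging, norm clipping or normalization. For scalar agents it also allows local signs, medians and trimmed means. The method of \cite{FS} qualifies too, if it starts at $0$, has a scalar primal step, treats the ball by projection, and has its output projected onto $\cV$. Indeed, its multiplier terms lie in $\cV^\perp$.

\begin{theorem}\label{thm:span}
Let \eqref{eq:pareto} hold and let $\alpha=0$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:identical}, suppose $M\one=\lambda_1\one$ and $\lambda_m>0$. There is an instance with linear costs on which every span method has expected error at least
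\[
\tfrac12\sigma R\sqrt{m\lambda_1}\,\Big(\frac{\lambda_m}{4\lambda_1n}\Big)^{1/q}.
\]
\item[(b)] For arbitrary $\cV$, dimensions, scales and budgets $n_i$, and $K$ as in Theorem~\ref{thm:main}, some span method with budgets $\lceil m^{(2-p)/p}\rceil n_i$ has expected error $\lesssim R\Lambda+\beta R^2/K^2$. Here $\Lambda$ refers to the original budgets.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\pi=\lambda_m/(4\lambda_1n)$. Each noisy oracle returns $\sigma\pi^{-1/p}$ with probability $\pi$, and $0$ otherwise. Its mean is $\delta=\sigma\pi^{1/q}$, and its cost is $f_i(x_i)=\delta x_i$. All other costs vanish. Then $J(x)=\delta\inner{U\one,x}$ on $\cX$, and $J^*=-\delta R\sqrt{m\lambda_1}$.

Let $N$ be the number of agents that receive a nonzero answer, so $\Ex N\leq mn\pi$. A span method returns $Uz$, where $z$ has at most $N$ nonzero entries. From $\norm{Uz}\leq R$ we get $\norm{z}\leq R/\sqrt{\lambda_m}$. Hence
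\[
|J(Uz)|=\delta\lambda_1|\inner{\one,z}|\leq\delta\lambda_1R\sqrt{N/\lambda_m}.
\]
By Jensen's inequality, the right side has expectation at most $|J^*|/2$.

(b) For $k\in\{1,m\}$, give each noisy agent one level, with frequency $1/(kn_i)$ and size $\sigma_i(kn_i)^{1/p}$. This family is dominated, with $\delta_i=\sigma_i(kn_i)^{-1/q}$ and $v_i=k\delta_i^2$.

Let $\norm{b_i}\leq\delta_i$ for all $i$. If $k=1$, the matrix $\diag(b_ib_i^*)$ is admissible. If $k=m$, the matrix $bb^*\preceq m\diag(b_ib_i^*)$ is admissible. Lemma~\ref{lem:dual}(b) gives, respectively,
\begin{gather}
\textstyle\sum_i\ell_i\sigma_i^2n_i^{-2/q}\leq2\Lambda^2,\label{eq:k1}\\
\textstyle\norm{\sum_iB_ib_i}^2\leq2\Lambda^2\quad\text{if }\norm{b_i}\leq\sigma_i(mn_i)^{-1/q}.\label{eq:km}
\end{gather}

Run Algorithm~\ref{alg} with the enlarged budgets. In \eqref{eq:W}, use $H_{(i,j)}=B_i$ if $2^j\leq\sigma_i(mn_i)^{1/p}$, and $H_{(i,j)}=0$ otherwise. This is a span method.

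Summing the geometric series from \eqref{eq:levels}, its bias is $-\sum_iB_ib_i$ with $\norm{b_i}\lesssim\sigma_i(mn_i)^{-1/q}$. By \eqref{eq:km}, the bias has norm $\lesssim\Lambda$. By \eqref{eq:varW}, the variance of $W_i$ is $\lesssim\ell_i\sigma_i^2(mn_i)^{(2-p)/p}$. Agent $i$ averages at least $m^{(2-p)/p}n_i/(8K)$ copies. So the variance of $\hat g_k$ is $\lesssim K\Lambda^2$ by \eqref{eq:k1}. Apply Lemma~\ref{lem:acc}.
\end{proof}

The oracles in (a) satisfy $\Ex|G|^p=\sigma^p$. That lower bound therefore also holds, up to a constant, under the usual $p$-th moment assumption.

\section{Examples}\label{sec:examples}

We evaluate the bounds analytically, under \eqref{eq:pareto} and Assumption~\ref{ass:identical} with $\alpha=0$ and $m\geq2$. All the networks below satisfy the invariance in Theorem~\ref{thm:spectral}. For sufficiently small $\varepsilon$, the least budget per agent that achieves error $\varepsilon$ is
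\[
n\asymp\frac1{\mathsf s}\Big(\frac{\sigma R\sqrt m}{\varepsilon}\Big)^q,\qquad\mathsf s\eqdef m\Big(\sum_r2^{2r/q}\lambda_{2^r}\Big)^{-q/2}.
\]
Uncoupled agents have $\mathsf s\asymp1$, so $\mathsf s$ is the speed-up due to the coupling. If $M\one=\lambda_1\one$, $\lambda_1\asymp1$ and $\lambda_m>0$, Theorem~\ref{thm:span}(a) limits the speed-up of span methods to order $1/\lambda_m$.

\emph{Consensus and power balance.} If the agents form $k$ equal clusters, with consensus inside each, then $M$ is a projector of rank $k$ and $\mathsf s\asymp m/k$. The balance constraint in the dispatch example of \cite{FS} becomes $\sum_ix_i=0$ after translation. It gives a projector of rank $m-1$, hence $\mathsf s\asymp1$.

\emph{A shared parameter with personal corrections.} A noise-free hub holds $(w,y_1,\dots,y_m)$ and is tied to leaf $i$ by
\[
x_i=m^{-1/2}w+m^{-1/q}y_i.
\]
Here $M=Z(\Id+Z)^{-1}$ with $Z=\one\one^*/m+m^{-2/q}\Id$. Thus $\lambda_1\asymp1$, with eigenvector $\one$, and $\lambda_k\asymp m^{-2/q}$ for $k\geq2$. The optimal speed-up is $\mathsf s\asymp m$, as under exact consensus. Span methods achieve at most order $m^{2/q}$. The ratio is $m^{1-2/q}=m^{(2-p)/p}$, so the factor in Theorem~\ref{thm:span}(b) is sharp.

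The leverages of the leaves are of order $m^{-2/q}$. Consensus clusters of size about $m^{2/q}$ have leverages of the same order, but only the speed-up $m^{2/q}$. Under heavy tails, leverages therefore do not determine the complexity.

\emph{Smooth profiles on a grid.} Place the noisy agents on a $d$-dimensional discrete torus of side $m^{1/d}\geq3$. On each grid edge $e=\{i,j\}$, insert a noise-free agent with variables $(y_e,y_e')$ and constraints
\[
x_i=y_e+\tfrac12m^{-1/d}y_e',\qquad x_j=y_e-\tfrac12m^{-1/d}y_e'.
\]
The norm bound now limits the discrete gradient of the profile. With $\Delta$ the graph Laplacian of the torus,
\[
M^{-1}=(1+d)\Id+(m^{2/d}-\tfrac14)\Delta.
\]
The Fourier formula for the eigenvalues of $\Delta$ gives $\lambda_k\asymp k^{-2/d}$, with constants that now also depend on $d$. Hence
\[
\mathsf s\asymp\begin{cases}m,&d<q,\\ m/(\log m)^{q/2},&d=q,\\ m^{q/d},&d>q.\end{cases}
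\]
Linear speed-up is possible exactly when $d<p/(p-1)$. Span methods achieve at most order $m^{2/d}$, which is polynomially smaller than $\mathsf s$ in every dimension $d\geq3$.

\section{Conclusions}

For independent oracles with known tail envelopes, the number $\Lambda$ determines the statistical error of problem \eqref{eq:problem} for every affine coupling. Clipping with a matrix threshold attains this error, while span methods can need polynomially more samples.

Our bounds concern the expected error at a fixed budget, and they are worst-case over $g_i$ and $h_i$. Algorithm~\ref{alg} designs its filter from the whole constraint system, sums vectors across the network, and solves its deterministic subproblems exactly. We make no claim that its communication cost is optimal. It remains open how much communication the optimal sample complexity requires, and whether it can be attained without knowing the envelopes.

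\end{document}
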